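# Block Size Lower Bounds for Term Sparsity in Symmetry-Adapted Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Klep, Magron, Metzlaff and Wang combine symmetry reduction and term sparsity by running the TSSOS iteration in a homogeneous symmetry-adapted basis. Such a basis is far from unique. We study how small the semidefinite blocks can be, over all bases, once the iteration with maximal chordal extensions has stabilized.

We give a quartic on the unit ball in $n=2^\nu$ variables, and a symmetry group of order $n$, for which every adapted basis leaves a block of size at least $\binom{n+r}{r}/(2n)$ at every relaxation order $r\ge2$. TSSOS without symmetry reduction attains the same bound with blocks of size at most $\binom{n+\lfloor r/2\rfloor}{n}$. For $r=n$, the loss is exponential in $n$.

For an arbitrary finite group $G$, with diagonal squares included and $r>2n|G|$, we classify the stabilized blocks of the moment matrix. They come from ordinary symmetry reduction for a finite overgroup whose real irreducible representations all remain irreducible on $G$. This determines the largest number of pieces into which an isotypic block can be split. The number is at most four for the symmetric group, but can be $2^{\Omega(n/\sqrt{\log n})}$ for an irreducible group.

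## 1 Introduction

Symmetry reduction and term sparsity both shrink the semidefinite programs of the moment-sums of squares (SOS) hierarchy, and one may hope that their savings multiply. This article gives limits to that hope for the combined hierarchy of Klep, Magron, Metzlaff and Wang [KMMW25]. We classify its stabilized blocks at large relaxation order (Theorem 3.6). We also construct a problem on which the stabilized hierarchy is exponentially worse than term sparsity alone, whichever basis is used (Theorem 4.2).

**Background.** At order $r$, Lasserre's hierarchy [Las01] has a moment matrix of size $\binom{n+r}{r}$. If the problem is invariant under a finite group $G$, a symmetry-adapted basis splits this matrix into isotypic blocks [GP04, RTAL13].

The TSSOS hierarchy [WML21] works with monomials instead. It alternates support extension and block closure until the pattern stabilizes, and then attains the dense bound. Its blocks are related to the sign symmetries of the data [WML21, Section 6]. Stable patterns can be viewed as positive coordinate projections, as in the work of Permenter and Parrilo [PP15], and we use this viewpoint throughout.

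The hierarchy of [KMMW25] runs the same iteration inside the isotypic blocks. It also attains the dense bound at stabilization, and it outperforms both of its ingredients on the benchmarks reported there. Brosch and Schmucker [BS26] apply sparsity first and symmetry second, and compare the two approaches.

Unlike the isotypic block sizes, the sparse blocks depend on the basis. Poor performance on an example could therefore be blamed on the choice of basis. We are not aware of earlier lower bounds that hold for all choices.

**Contributions.** Bases are homogeneous, as in [KMMW25]. The first two results concern the stabilized hierarchy with maximal chordal extensions.

1. *The best possible splitting.* Include the diagonal squares and let $r>2n|G|$. For permutation groups, $r>2n^2$ also suffices. For every basis, each isotypic block splits into exactly $[H:G]$ pieces. Here $H\supseteq G$ is a finite symmetry group of the problem whose real irreducible representations remain irreducible on $G$. The largest such index is attained by some basis (Theorem 3.6 and Corollary 3.7).

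2. *An exponential loss in every basis.* For the translation group of a hypercube and a quartic on the unit ball, every basis splits the isotypic blocks only into even and odd degrees. This holds for all $r\ge2$, with or without diagonal squares. The largest block exceeds that of monomial TSSOS by a factor $\Omega(n^{\lceil r/2\rceil-1})$ for fixed $r$, and by an exponential factor for $r=n$ (Theorem 4.2).

3. *The first sparsity order.* For a transitive permutation group, with orbit sums as the invariant basis and diagonal squares included, large blocks appear in the first iteration. A weaker lower bound holds for every chordal extension (Theorem 4.3).

We do not bound the blocks before stabilization in an arbitrary basis. Nor do we bound the first iteration without diagonal squares, which performs best in the experiments of [KMMW25].

**Structure of the article.** Section 2 fixes the hierarchy and collects the tools. Section 3 contains the classification, together with an example having many blocks. Section 4 proves the bounds that need no large relaxation order. Section 5 lists the remaining questions.

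## 2 Preliminary Background on Symmetry-Adapted Term Sparsity

Let $A=\mathbb R[x_1,\dots,x_n]$, and let $A_r$ be the space of polynomials of degree at most $r$. A finite group $G\subseteq\mathrm{GL}_n(\mathbb R)$ acts by $\sigma p=p\circ\sigma^{-1}$, with **Reynolds operator** $\mathcal R^G=|G|^{-1}\sum_{\sigma\in G}\sigma$. For $f,g_1,\dots,g_\ell\in A^G$, consider

$$f^*=\inf\{f(X)\mid g_1(X)\ge0,\dots,g_\ell(X)\ge0\}.\tag{POP}$$

Put $g_0=1$ and $d_k=\lceil\deg(g_k)/2\rceil$. The relaxation order $r\ge1$ is always large enough that $f,g_k\in A_{2r}$.

### 2.1 Symmetry-Adapted Bases

Let $W_1,\dots,W_h$ be the real irreducible $G$-modules, with $W_1$ trivial. The group algebra $\mathbb RG$ has the involution $\sigma^*=\sigma^{-1}$. Fix primitive idempotents $e_i=e_i^*$ with $\mathbb RGe_i\cong W_i$, so that $e_1=\mathcal R^G$.

A **symmetry-adapted basis** is a choice of a homogeneous basis $\mathcal S^{(i)}$ of $e_iA$ for each $i$. Its elements are called **nodes**. When $W_i$ is absolutely irreducible, this is the construction of [KMMW25, Proposition 2.4]. Otherwise $e_iA$ consists of the real and imaginary parts of the polynomials in the complex space used there.

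The set $\mathcal S^{(i)}_r$ of nodes of degree at most $r$ indexes the $i$-th isotypic block. Its size is denoted by $m_r^{(i)}$. The **support** of an invariant is the set of nodes occurring in its expansion in $\mathcal S^{(1)}$.

We have $\mathcal R^G(\alpha p\cdot p')=\mathcal R^G(p\cdot\alpha^*p')$ for $\alpha\in\mathbb RG$. Using matrix units, write $1=\sum_j\alpha_j^*\alpha_j$ with each $\alpha_j$ in some $e_i\mathbb RG$. This gives the identity behind symmetry reduction:

$$\mathcal R^G(p^2)=\sum_j\mathcal R^G\big((\alpha_jp)^2\big).\tag{2.1}$$

In particular, the polynomials $\mathcal R^G(ww')$ with $w,w'\in\mathcal S_r^{(i)}$ and $1\le i\le h$ span $A^G_{2r}$.

### 2.2 The Term Sparsity Iteration

**Definition 2.1.** Let $\mathcal B_0$ be the union of the supports of $f,g_0,\dots,g_\ell$. If **diagonal squares** are included, add the supports of $\mathcal R^G(w^2)$ for all nodes $w$ of degree at most $r$. For $s\ge1$ and all $i,k$, perform two steps.

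1. Join $w,w'\in\mathcal S^{(i)}_{r-d_k}$ if the support of $\mathcal R^G(ww'g_k)$ meets $\mathcal B_{s-1}$. Loops are allowed. The result is the **tsp graph** of sparsity order $s$.
2. Call the components containing an edge or loop **blocks**. Form $\mathcal B_s$ by adding to $\mathcal B_{s-1}$ the supports of all $\mathcal R^G(ww'g_k)$ with $w,w'$ in a common block.

The sets $\mathcal B_s$ increase to a limit $\mathcal B_*$. The **stabilized blocks** are the limiting blocks of the moment matrix, that is, those with $k=0$.

**Remark 2.2.** As printed, [KMMW25, Definition 3.3] keeps one support for each $i$ and updates it before block closure. The proof that the dense bound is attained [KMMW25, Theorem 3.5] uses the pooled support of the closed blocks, as in [WML21]. We follow the latter reading. Both give the same graphs for $s=1$.

Let $V=\operatorname{span}\mathcal B_*$. Let $\Pi:A_{2r}\to V$ be $\mathcal R^G$ followed by the coordinate projection onto $V$. The space $V$ is graded and $\Pi$ respects degrees. Write $U_a$ for the span of a stabilized block $a$, and $p_a$ for the part of the expansion of $p\in e_iA_r$ that lies in $U_a$.

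**Lemma 2.3.** *For $p,p'\in e_iA_r$,*

$$\Pi(pp')=\sum_a\mathcal R^G(p_ap'_a).\tag{2.2}$$

*The block containing $1$ spans $V\cap A_r$. Moreover, $\Pi(p^2)(X)\ge0$ for all $p\in A_r$ and $X\in\mathbb R^n$. If diagonal squares are included, equality implies $p(X)=0$.*

*Proof.* If two nodes share a stabilized block, then $\mathcal R^G(ww')\in V$. Otherwise its support misses $\mathcal B_*$. This proves (2.2), and taking $w'=1$ proves the second assertion.

Nonnegativity follows from (2.1) and (2.2). With diagonal squares, every node lies in a block. Equality at $X$ then forces each $\alpha_jp$ to vanish on $GX$. By (2.1), so does $p$. ∎

### 2.3 Three Tools

**Theorem 2.4** (Flat extension [CF96, Lau05]). *Let $L$ be a linear form on $A_{2D+2}$ that is nonnegative on squares. If its moment matrices of orders $D$ and $D+1$ have equal rank, then $L$ is integration against a positive measure with that many atoms.*

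**Theorem 2.5** (Gårding [Går59]). *Let $\Phi(x,T)$ be a real homogeneous polynomial of degree $d$ in which $T^d$ has coefficient one. If $\Phi(X,\cdot)$ has only real roots for every $X\in\mathbb R^n$, then its largest root is a convex function of $X$.*

The third tool is proved in Appendix A.

**Lemma 2.6.** *Let $H\subseteq\mathrm{GL}_n(\mathbb R)$ be finite, and let $P:A\to A$ be $A^H$-linear. Suppose there is a constant $C$ with $|(Pp)(X)|\le C\max_{Y\in HX}|p(Y)|$ for all $p\in A$ and $X\in\mathbb R^n$. Then $P\in\mathbb RH$.*

## 3 Stabilized Blocks for an Arbitrary Finite Group

We first describe the groups that can appear. We then recover such a group from the projection $\Pi$.

### 3.1 Admissible Extensions

**Definition 3.1.** A finite group $H$ with $G\subseteq H\subseteq\mathrm{GL}_n(\mathbb R)$ is an **admissible extension** of $G$ if every real irreducible $H$-module is irreducible as a $G$-module.

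Let $\mathrm{Out}_c(G)$ be the group of automorphisms preserving every conjugacy class, modulo inner automorphisms.

**Proposition 3.2.** *Let $H$ be an admissible extension of $G$.*

1. *The group $G$ is normal in $H$, and $H/G$ is an elementary abelian $2$-group.*
2. *If $G$ is a transitive group of permutation matrices, then $H$ contains no diagonal matrix other than $\pm I$.*
3. *Suppose that all complex irreducible representations of $G$ are realizable over $\mathbb R$, and that $\mathbb R^n$ is a sum of $\omega$ irreducible $G$-modules. Then*
$$[H:G]\le 2^\omega\,|\mathrm{Out}_c(G)|\,/\,|Z(G)|.$$

*Proof.* 1. Every irreducible constituent of the permutation module $\mathbb R[H/G]$ has a nonzero $G$-fixed vector. It is therefore one-dimensional and trivial on $G$. Hence $G$ is an intersection of kernels of characters $H\to\{\pm1\}$.

2. If $\tau\in H$ is diagonal and $\sigma\in G$, their commutator is diagonal and lies in $G$. So $\tau$ commutes with $G$, and transitivity gives $\tau=\pm I$.

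3. Every irreducible character of $G$ extends to $H$, so conjugation by $H$ preserves the classes of $G$. The resulting map $H/G\to\mathrm{Out}_c(G)$ has kernel isomorphic to $C_H(G)/Z(G)$. Decompose $\mathbb R^n$ into irreducible $H$-modules. There are $\omega$ of them, and $C_H(G)$ acts on each by $\pm1$ by Schur's lemma. ∎

### 3.2 Example

The factor $|\mathrm{Out}_c(G)|$ cannot be dropped. Class-preserving outer automorphisms go back to Burnside [Bur13]; see [BM14] for later constructions. The following family has many of them relative to the number of variables.

**Proposition 3.3.** *Let $n=2^\nu$ with $\nu\ge5$, and put $d=\lfloor(\nu-1)/2\rfloor$. There are groups $G\subseteq H$ of signed permutation matrices such that $G$ is absolutely irreducible, $H$ is admissible, and*

$$\log_2[H:G]\ \ge\ \binom{\nu-1}{d}-\nu\ =\ \Omega\big(n/\sqrt{\log n}\big).$$

*Proof.* Index the variables by $Q=\mathbb F_2^\nu$, which acts by translations. Let $R_d$ be the space of functions $Q\to\mathbb F_2$ of degree at most $d$. A function $\phi$ acts by $x_v\mapsto(-1)^{\phi(v)}x_v$. For $t\in Q$, put $\Delta_t\phi=\phi+\phi(\cdot+t)$, so that $\Delta_tR_d\subseteq R_{d-1}$.

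For $t\ne0$, the kernel of $\Delta_t$ on $R_d$ has an image $K_t$ of dimension $\binom{\nu-1}{d}$ in $R_d/R_{d-1}$. In the dual space, put $Z=\bigcup_{t\ne0}K_t^\perp$. Choose a subspace $C$ that is maximal subject to $C\cap Z=\{0\}$. By maximality, $C+Z$ is the whole dual space. Counting gives

$$\dim C\ge\binom{\nu-1}{d}-\nu.$$

Define $N$ by $N/R_{d-1}=C^\perp$. Since $C^\perp+K_t=R_d/R_{d-1}$ for $t\neq 0$,

$$\Delta_tN=\Delta_tR_d\qquad\text{for all }t\in Q.\tag{3.1}$$

Set $G=N\rtimes Q$ and $H=R_d\rtimes Q$, so that $[H:G]=|C|$. As $N\supseteq R_1$, the variables afford distinct characters of $N$. They are permuted transitively by $Q$, so $G$ is absolutely irreducible.

By [Ser77, Section 8.2], the complex irreducible representations of $H$ are induced from the characters $\psi\otimes\chi$ of $R_d\rtimes Q_\psi$. Here $\psi$ is a character of $R_d$, and $\chi$ is a character of its stabilizer $Q_\psi$. All these representations are real.

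A translation $t$ fixes $\psi$ exactly when $\psi$ is trivial on $\Delta_tR_d$. By (3.1), $\psi$ and $\psi|_N$ have the same stabilizer. The restriction to $G$ is induced from $\psi|_N\otimes\chi$, and is therefore irreducible by the same description applied to $G$. ∎

### 3.3 From the Stabilized Support to a Group

Fix $\delta\ge1$ such that the homogeneous invariants of degrees $1,\dots,\delta$ have no common zero in $\mathbb C^n\setminus\{0\}$. Noether's bound allows $\delta=|G|$. For permutation groups, the elementary symmetric polynomials allow $\delta=n$.

In this subsection, diagonal squares are included and $r>2n\delta$. Put $D=n(2\delta-1)$, so that

$$2\delta\le D+1\le r-1.$$

The sum of $\mathcal R^G(w^2)$ over the linear nodes is a positive definite invariant in $V$. After a linear change of coordinates it equals $|x|^2$, and $G$ is orthogonal.

**Lemma 3.4.** *There are a graded subalgebra $B\subseteq A^G$, generated by elements of $V$, and probability measures $\mu_X$ for $X\in\mathbb R^n$, with the following properties.*

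1. *We have $|x|^2\in B$, and $A_D$ generates $A$ as a $B$-module.*
2. *The formula $E(p)(X)=\int p\,d\mu_X$ defines a $B$-linear projection $E:A\to B$ that agrees with $\Pi$ on $A_{2r-1}$.*
3. *The support of $\mu_X$ has at most $\dim A_D$ points and equals*
$$F_X=\{Y\in\mathbb R^n\mid b(Y)=b(X)\text{ for all }b\in B\}.$$
*In particular, $E(p^2)\ne0$ whenever $p\ne0$.*

*Proof.* Put $L_X(p)=\Pi(p)(X)$ and $I_X=\{p\in A_r\mid L_X(p^2)=0\}$. By Lemma 2.3 and the Cauchy–Schwarz inequality, $I_X$ is a subspace and $L_X(I_XA_r)=0$. If $v\in V\cap A_r$, then $v^2\in V$, and hence

$$v-v(X)\in I_X.\tag{3.2}$$

If $p\in I_X$ has degree at most $r-2$, then $x_jp\in I_X$, because $L_X(p\cdot x_j^2p)=0$.

Let $\theta_1,\theta_2,\dots$ be the squares of the invariant nodes of degrees $1,\dots,\delta$. They belong to $V\cap A_{2\delta}$. The preceding observations show that $(\theta_j-\theta_j(X))p\in I_X$ whenever its degree is at most $r-1$. Multiplying by $A_r$ gives

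$$L_X(\theta_jp)=\theta_j(X)L_X(p)\qquad\text{if }\deg(\theta_jp)\le2r-1.\tag{3.3}$$

The $\theta_j$ have no common nonzero complex zero. Their ideal thus contains a regular sequence of $n$ forms of degree $2\delta$, and hence every form of degree greater than $D$. It follows that $A_D$ generates $A$ over $S=\mathbb R[\theta_1,\theta_2,\dots]$, and that $A_{D+1}\subseteq A_D+I_X$.

Theorem 2.4 now gives a probability measure $\mu_X$, with at most $\dim A_D$ atoms, that represents $L_X$ on $A_{2D+2}$. By (3.2), every $v\in V\cap A_{D+1}$ equals $v(X)$ on its support. In particular, $\mu_X$ satisfies (3.3) in all degrees. By induction on the degree, it agrees with $L_X$ on $A_{2r-1}$.

Write $p=\sum_js_jp_j$ with $s_j\in S$ and $p_j\in A_D$. Then $E(p)=\sum_js_j\Pi(p_j)$. So $B:=E(A)$ is the graded $S$-module generated by $V\cap A_D$. Each $b\in B$ equals $b(X)$ on the support of $\mu_X$. Therefore $E(bp)=bE(p)$, and $B$ is an algebra. This proves 1 and 2.

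Suppose that $p$ vanishes on the support of $\mu_X$. Then so does $p'=\sum_js_j(X)p_j\in A_D$, and Lemma 2.3 gives $p(X)=p'(X)=0$. Since the support is finite, it contains $X$. Finally, $Y\in F_X$ implies that $\mu_Y$ and $\mu_X$ have the same moments. They are then equal, so $Y$ lies in the support of $\mu_X$. This proves 3. ∎

Next we show that the sets $F_X$ are equidistant, and deduce that they are orbits. The passage from finite equidistant fibres to a finite group is known; see Mendes and Radeschi [MR20, Theorems A and B]. We include a short argument for it. Equidistance itself will come from Gårding's theorem.

**Lemma 3.5.** *There is a finite orthogonal group $H\supseteq G$ with $B=A^H$ and $E=\mathcal R^H$.*

*Proof.* Put $\lambda(X,\xi)=\max_{Y\in F_X}\langle\xi,Y\rangle$. Note that $|Y|=|X|$ for $Y\in F_X$.

*Convexity.* Fix $\xi$. Let $\Phi(x,T)$ be the minimal polynomial of $z=\langle\xi,x\rangle$ over $\operatorname{Frac}B$, and let $d$ be its degree. Its coefficients are integral over $B$, so they lie in $A$. They even lie in $B$, because $pb=b'$ with $b,b'\in B$ and $b\ne0$ implies $E(p)=p$. Since $B$ is graded, uniqueness of the minimal polynomial makes $\Phi$ homogeneous of degree $d$. Every value of $z$ on $F_X$ is a root of $\Phi(X,\cdot)$.

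The determinant $\Gamma=\det(E(z^{j+j'}))_{0\le j,j'<d}$ is nonzero. Otherwise a nonzero kernel vector over $B$ would give a nonzero $p=\sum_{j<d}b_jz^j$ with $E(p^2)=0$.

Where $\Gamma(X)\ne0$, the form $z$ takes at least $d$ values on $F_X$, so these are all the roots. Such points $X$ are dense. The relation $Y\in F_X$ is closed and preserves norms, so continuity of roots shows that, for every $X$, all roots are values of $z$ on $F_X$. By Theorem 2.5, $\lambda(\cdot,\xi)$ is convex.

*Equidistance.* The function $\lambda(\cdot,\xi)$ is also positively homogeneous and at most $|\xi||X|$. It is therefore the support function of a compact convex set $C_\xi$ inside the ball of radius $|\xi|$. For $\xi'\in F_\xi$ we have $|\xi'|=|\xi|$ and $\lambda(\xi',\xi)=|\xi|^2$. This forces $\xi'\in C_\xi$. Thus $\lambda(X,\xi)\ge\lambda(\xi,X)$, and exchanging the arguments gives equality. Equivalently,

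$$\operatorname{dist}(\xi,F_X)=\operatorname{dist}(X,F_\xi).\tag{3.4}$$

*The group.* Choose $X_0$ with $F_{X_0}=\{Y_1,\dots,Y_t\}$ of maximal cardinality. Take $\varepsilon>0$ such that these points are more than $4\varepsilon$ apart. Let $\Omega$ be the open $\varepsilon$-ball around $X_0$.

For $X\in\Omega$, equation (3.4) gives $\operatorname{dist}(Y_j,F_X)<\varepsilon$. By maximality, $F_X$ consists of exactly one point $\tau_j(X)$ within $\varepsilon$ of each $Y_j$. For $X,X'\in\Omega$,

$$|\tau_j(X')-\tau_j(X)|=\operatorname{dist}(\tau_j(X'),F_X)=\operatorname{dist}(X,F_{X'})=|X-X'|.$$

So $\tau_j$ preserves distances and norms, and extends to an orthogonal map. This map fixes every $b\in B$, since it does so on $\Omega$.

Let $H$ be the group of all orthogonal maps fixing $B$ pointwise. It contains $G$, and it is finite because $HX\subseteq F_X$ for all $X$. On $\Omega$ we have $F_X=HX$, so $E(p)=p$ for $p\in A^H$. Hence $B=A^H$, and $F_X=HX$ everywhere.

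Lemma 2.6 gives $E\in\mathbb RH$. Since $E=\mathcal R^HE$ and $E(1)=1$, we obtain $E=\mathcal R^H$. ∎

### 3.4 Classification and the Optimal Basis

**Theorem 3.6.** *Include the diagonal squares and let $r>2n\delta$.*

1. *For every symmetry-adapted basis, there is an admissible extension $H$ fixing $f,g_1,\dots,g_\ell$ such that $V=A_{2r}^H$. Each $\mathcal S^{(i)}_r$ splits into exactly $[H:G]$ stabilized blocks. Their spans are $P_aA_r$ for primitive idempotents $P_a\in\mathbb RH$.*
2. *For every admissible extension $H$ fixing $f,g_1,\dots,g_\ell$, there is a basis, independent of $r$, for which the group in part 1 contains $H$.*

*Proof.* 1. Take $H$ from Lemma 3.5 and fix $i$. For each block $a$ in $\mathcal S_r^{(i)}$, let $M_a$ be the $B$-module generated by $U_a\cap A_D$. These modules span $e_iA$. By (2.2) and $B$-linearity, for $u\in M_a$ and $u'\in M_b$,

$$\mathcal R^H(uu')=\begin{cases}\mathcal R^G(uu'),&a=b,\\0,&a\ne b.\end{cases}\tag{3.5}$$

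Since $\mathcal R^H(u^2)\ne0$ for $u\ne0$, the sum of the $M_a$ is direct.

Let $w\in U_a$ and $b\ne a$. As $r+D<2r$, we have $\mathcal R^H(wu')=\Pi(wu')=0$ for $u'\in U_b\cap A_D$. Thus $w$ is orthogonal to $M_b$, and has no component in it. Consequently $U_a=M_a\cap A_r$.

Let $P_ap$ be the $M_a$-component of $e_ip$. The map $P_a$ is $A^H$-linear, and (3.5) gives the pointwise inequalities

$$(P_ap)^2\le|G|\,\mathcal R^G\big((P_ap)^2\big)=|G|\,\mathcal R^H\big((P_ap)^2\big)\le|G|\,\mathcal R^H\big((e_ip)^2\big).$$

By Lemma 2.6, $P_a\in\mathbb RH$. This algebra acts faithfully on $A$, so the $P_a$ are nonzero orthogonal idempotents with sum $e_i$. Also $U_a=P_aA_r$.

Choose $X$ with trivial stabilizer in $H$. By interpolation, every linear form $\eta$ on $\mathbb RH$ is $\alpha\mapsto(\alpha p)(X)$ for some $p\in A$. Evaluating (3.5) with $u=u'=P_ap$ yields

$$\frac1{|G|}\sum_{\sigma\in G}\eta(\sigma P_a)^2=\frac1{|H|}\sum_{\tau\in H}\eta(\tau P_a)^2.\tag{3.6}$$

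A linear form vanishing on $\mathbb RGP_a$ therefore vanishes on $\mathbb RHP_a$. Hence $\mathbb RHP_a=\mathbb RGe_iP_a$. As a $G$-module this is a nonzero quotient of $W_i$, so it is isomorphic to $W_i$. In particular, $P_a$ is primitive.

The module $\mathbb RHe_i=\bigoplus_a\mathbb RHP_a$ has dimension $[H:G]\dim W_i$, so there are $[H:G]$ blocks. On any irreducible $H$-module some $e_i$, and thus some $P_a$, acts as a nonzero map. That module is then isomorphic to $\mathbb RHP_a$, which proves admissibility.

Finally, (2.2) and (3.5) show that $\Pi$ and $\mathcal R^H$ agree on the polynomials $\mathcal R^G(ww')$, which span $A_{2r}^G$. Thus $V=A_{2r}^H$, and $H$ fixes the data.

2. Write $e_i=\sum_aP_a$ with orthogonal primitive idempotents $P_a=P_a^*$ of $\mathbb RH$. Let $\mathcal S^{(i)}$ be a union of homogeneous bases of the spaces $P_aA$. For $i=1$, one of the $P_a$ is $\mathcal R^H$. Every invariant node is therefore either fixed or annihilated by $\mathcal R^H$.

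Both sides of (3.6) are $G$-invariant quadratic forms on the dual of $\mathbb RHP_a$. This module is irreducible for $G$, so the forms are proportional. The right side is the $H$-average of the left side, so they are equal. By polarization, $\mathcal R^G(uu')$ is $H$-invariant for $u,u'\in P_aA$. For $a\ne b$, on the other hand,

$$\mathcal R^H(P_ap\cdot P_bp')=\mathcal R^H(p\cdot P_aP_bp')=0.$$

Both properties persist after multiplication by $g_k$.

It follows that $\mathcal B_0\subseteq A^H$. If $\mathcal B_{s-1}\subseteq A^H$, then no edge joins different spaces $P_aA$, so $\mathcal B_s\subseteq A^H$. Hence $V\subseteq A^H$. The group $H'$ from part 1 satisfies $A^{H'}=B\subseteq A^H$, and therefore contains $H$. ∎

Let $\kappa$ be the largest index of an admissible extension fixing the data. It is finite by Theorem 3.6.

**Corollary 3.7.** *Include the diagonal squares and let $r>2n\delta$. In every basis, each $\mathcal S_r^{(i)}$ contains a stabilized block of size at least $m_r^{(i)}/\kappa$. In a suitable basis it splits into exactly $\kappa$ blocks, each of size $(1+o(1))m_r^{(i)}/\kappa$ as $r\to\infty$.*

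*For $\mathfrak S_n$ permuting the variables, $\kappa\le4$. For the groups of Proposition 3.3 and $f=\sum_vx_v^4$ on the unit ball, $\kappa\ge2^{\Omega(n/\sqrt{\log n})}$.*

*Proof.* The block counts and the lower bound follow from Theorem 3.6. By Molien's formula, a nonidentity matrix of finite order has trace $O(r^{n-1})$ on $A_r$. The identity has coefficient $\dim W_i/|H|$ in $P_a$ and $\dim W_i/|G|$ in $e_i$. Taking traces gives the asymptotic sizes.

For $\mathfrak S_n$, apply Proposition 3.2 with $\omega\le2$, using that an automorphism preserving the transpositions is inner. In the last example, all signed permutations fix the data. ∎

## 4 Lower Bounds at Every Relaxation Order

By Proposition 3.2 and Theorem 3.6, adapting to a transitive permutation group discards, at large order, every coordinate sign symmetry except $\pm I$. We now exhibit this loss at small order as well.

### 4.1 Elementary Abelian 2-Groups

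For these groups, including the trivial group, no basis improves on monomials in suitable coordinates.

**Theorem 4.1.** *Let $G$ be an elementary abelian $2$-group. Assume that diagonal squares are included or that some constraint is $R^2-|x|^2$. Take any symmetry-adapted basis, with linear nodes $u_1,\dots,u_n$. At every relaxation order:*

1. *Every monomial in $u$ of degree at most $r$ lies in some $U_a$. Two such monomials with the same character lie in the same $U_a$ exactly when their product lies in $V$.*
2. *The space $V$ is spanned by monomials in $u$. Whether a monomial of degree at most $2r$ lies in $V$ depends only on its exponent vector modulo $2$.*

*Proof.* Each $e_iA$ is the eigenspace of a character with values $\pm1$. So (2.2) reads $\Pi(pp')=\sum_ap_ap'_a$. This has two consequences.

**(a)** Suppose that $p\in e_iA_r$, that $0\ne p'\in U_a\subseteq e_iA_r$, and that $pp'\in V$. Then $pp'=p_ap'$, so $p\in U_a$.

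**(b)** Suppose that $m$ is a monomial of degree at most $r$ with $m^2\in V$. Then $m^2=\sum_am_a^2$. The Newton polytope of each square lies in that of the sum [Rez78], so each $m_a$ is a scalar multiple of $m$. One of them is nonzero, so $m$ lies in some $U_a$.

We prove 1 by induction on the degree. The constant node lies in a block. With diagonal squares, so do the linear nodes. With a ball constraint, $|x|^2\in V$, and (2.2) expresses $|x|^2=\Pi(|x|^2)$ using only those $u_j$ that lie in blocks. Since this form is nondegenerate, all of them do.

Now let $m$ have degree between $2$ and $r$. If $m=u_j^2m'$, then $mm'=(u_jm')^2\in V$ by induction. By (a), $m$ lies in the block of $m'$. If $m$ is squarefree, write $m=u_ju_km'$. Then

$$m^2=(u_j^2m')(u_k^2m').$$

Both factors lie in the block of $m'$ by the previous case, so (b) applies. This completes the induction. The criterion for sharing a block follows from (2.2).

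Every invariant monomial of degree at most $2r$ is a product of two monomials as in 1. Thus $\Pi$ either fixes or annihilates it, and $V$ is spanned by monomials.

Write such a monomial as $m=m_0m_1^2$ with $m_0$ squarefree. If $m_0=1$, then $m\in V$. Otherwise we can distribute the single variables and the squares so that

$$m=(m_0'm_1'^2)(m_0''m_1''^2),\qquad m_0=m_0'm_0'',$$

with both factors of degree at most $r$. These factors lie in the blocks of $m_0'$ and $m_0''$. Hence $m\in V$ if and only if $m_0\in V$. ∎

### 4.2 Hypercube Quartic with Translation Symmetry

Let $n=2^\nu$ and let $G=\mathbb F_2^\nu$ act on variables $x_v$, $v\in\mathbb F_2^\nu$, by translation. Consider

$$f=\sum_vx_v^4,\qquad g_1=1-\sum_vx_v^2.\tag{4.1}$$

**Theorem 4.2.** *Let $r\ge2$. For (4.1), in every $G$-symmetry-adapted basis and with or without diagonal squares, there are exactly $2n$ stabilized blocks. They are the even and odd degree parts of the isotypic blocks. In particular, one has size at least*

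$$\frac1{2n}\binom{n+r}{r}.$$

*Monomial TSSOS in the variables $x_v$, with diagonal squares, stabilizes at $s=1$ with largest block of size*

$$\binom{n+\lfloor r/2\rfloor}{n}.$$

*Both statements also hold for a generic $G$-invariant quartic $f$ that is even in each variable.*

*Proof.* Each character of $G$ occurs once among the linear forms. Up to scaling, the linear nodes must therefore be $u_a=\sum_v(-1)^{a\cdot v}x_v$ for $a\in\mathbb F_2^\nu$. Fourier inversion gives

$$\sum_vx_v^4=n^{-3}\sum_{a+b+c+d=0}u_au_bu_cu_d.$$

So every invariant quartic monomial in $u$ occurs in $f$. This is the only property of the coefficients that we use, and it is a Zariski open condition.

By Theorem 4.1, $V$ contains every $u_au_bu_0u_{a+b}$, and also its product with $m^2$ for any monomial $m$ of degree at most $r-2$. Hence $u_au_bm$ and $u_0u_{a+b}m$ share a block.

Repeating this replacement, a monomial of degree $j\ge1$ whose indices sum to $c$ shares a block with $u_0^{j-1}u_c$. It therefore shares a block with $u_c$ if $j$ is odd, and with $u_0u_c$ if $j$ is even. The constant shares a block with $u_0^2$.

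Conversely, the data have only terms of even degree. By induction, so does every $\mathcal B_s$, and even and odd degrees are never joined. This gives $2n$ blocks, of total size $\binom{n+r}{r}$.

For monomial TSSOS, $\mathcal B_0$ consists of all squares of monomials of degree at most $r$. In every matrix, the blocks are the classes of exponent vectors modulo $2$, and $\mathcal B_1=\mathcal B_0$. The class of $0$ in the moment matrix is a largest one. ∎

Both hierarchies attain the dense bound, by [KMMW25, Theorem 3.5] and [WML21, Theorem 5.1]. The ratio of the two displayed sizes behaves as follows.

- For fixed $r$, it is $\Theta(n^{\lceil r/2\rceil-1})$.
- For $r=n$, it is $(8/\sqrt{27})^n$ up to polynomial factors, and exceeds $(3/2)^n$ for large $n$.
- For fixed $n$ and $r\to\infty$, it tends to $2^{n-1}/n$.

The last value is within a factor $2n$ of the largest possible loss. Indeed, monomial TSSOS with diagonal squares never splits the moment matrix into more than $2^n$ blocks.

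Counting monomials gives the following exact sizes of the largest stabilized block.

| $n$ | $r$ | monomial TSSOS | any $G$-adapted basis |
|---|---|---|---|
| 16 | 3 | 17 | 52 |
| 16 | 5 | 153 | 1021 |
| 64 | 3 | 65 | 716 |
| 64 | 5 | 2145 | 163593 |

### 4.3 Orbit Sums at the First Sparsity Order

For the usual invariant basis of a permutation group, the loss occurs immediately.

**Theorem 4.3.** *Let $G$ permute the variables transitively, let $\mathcal S^{(1)}$ consist of the orbit sums of monomials, and include the diagonal squares. For arbitrary invariant data, consider the tsp graph on $\mathcal S_r^{(1)}$ with $s=1$ and $k=0$.*

1. *It has at most two components. One has size at least $\binom{n+r}{r}/(2|G|)$.*
2. *If $2\le r\le n$, every chordal extension has a clique of size at least*
$$\frac{n^{r-2}}{2(r+2)(r-2)!\,|G|}.$$

*Proof.* Write $[m]$ for the orbit sum of a monomial $m$. Let $\deg m\le r-2$, take any variables $x_j,x_k$, and choose $\sigma\in G$ with $\sigma x_j=x_k$. The monomial

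$$(mx_j)\cdot\sigma(mx_j)=(mx_jx_k)\cdot\sigma m$$

occurs in both $[mx_j]^2$ and $[mx_jx_k][m]$, as no cancellation is possible. Thus $[mx_jx_k]$ is adjacent to $[m]$. Every node is consequently connected to $1$ or to $[x_1]$. There are at least $\binom{n+r}{r}/|G|$ nodes, which proves 1.

For 2, choose independent uniform indices $j_1,j_2,\dots$ and put

$$m_t=x_{j_{t+1}}\cdots x_{j_{t+r}},\qquad t=0,2,\dots,2\lceil r/2\rceil.$$

Consecutive windows overlap in $r-2$ positions, and both are adjacent to the orbit sum of that overlap. This gives a walk with at most $r+2$ nodes and with independent, identically distributed endpoints. Each node of the walk equals a prescribed node with probability at most $|G|(r-2)!/n^{r-2}$.

Weight the nodes by the distribution of $[m_0]$. A chordal graph of total weight one has a clique $Z$ whose removal leaves only components of weight at most $1/2$ [GRE84]. The endpoints lie in the same remaining component with probability at most $1/2$. So the walk meets $Z$ with probability at least $1/2$, and the union bound proves 2. ∎

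The theorem applies to the ring and torus benchmarks of [KMMW25], where $|G|\le2n$. When the coupling parameter $c$ vanishes, the torus data are even in each variable. For fixed $r$, monomial TSSOS then has blocks of size $O(n^{\lfloor r/2\rfloor})$. Orbit sums with diagonal squares force size $\Omega(n^{r-1})$ under block closure, and $\Omega(n^{r-3})$ under any chordal extension.

## 5 Concluding Remarks and Further Investigation Tracks

At large order and with diagonal squares, the choice of basis influences the stabilized blocks only through an admissible extension of $G$. The loss in Theorem 4.2 therefore belongs to the order of operations and to the chosen group. It can be avoided by exploiting sparsity first, as in [BS26], or by adapting the basis to the exponentially larger group $\{\pm1\}^n\rtimes G$.

### 5.1 Smaller Relaxation Orders

The condition $r>2n\delta$ serves to make the moment matrices in Lemma 3.4 flat. We do not know the best threshold. Theorem 4.1 shows that none is needed for lower bounds when $G$ is an elementary abelian $2$-group.

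### 5.2 Early Stopping

Our bounds for arbitrary bases rest on (2.2), which requires stabilization. It remains open whether a specially designed basis can keep the blocks for (4.1) as small as those of monomial TSSOS at $s=1$. Theorem 4.3 rules this out for orbit sums with diagonal squares and block closure, for fixed $r\ge3$ and large $n$.

## References

[BM14] P. A. Brooksbank and M. S. Mizuhara. On groups with a class-preserving outer automorphism. *Involve* 7, 2014. arXiv:1310.7663.

[BS26] D. Brosch and J. Schmucker. Symmetric term sparsity. arXiv:2612.15291, 2026.

[Bur13] W. Burnside. On the outer isomorphisms of a group. *Proc. London Math. Soc.* (2) 11, 1913.

[CF96] R. E. Curto and L. A. Fialkow. Solution of the truncated complex moment problem for flat data. *Mem. Amer. Math. Soc.* 119, 1996.

[Går59] L. Gårding. An inequality for hyperbolic polynomials. *J. Math. Mech.* 8, 1959.

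[GP04] K. Gatermann and P. A. Parrilo. Symmetry groups, semidefinite programs, and sums of squares. *J. Pure Appl. Algebra* 192, 2004.

[GRE84] J. R. Gilbert, D. J. Rose and A. Edenbrandt. A separator theorem for chordal graphs. *SIAM J. Algebraic Discrete Methods* 5, 1984.

[KMMW25] I. Klep, V. Magron, T. Metzlaff and J. Wang. Exploiting term sparsity in symmetry-adapted basis for polynomial optimization. arXiv:2511.18019, 2025.

[Las01] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11, 2001.

[Lau05] M. Laurent. Revisiting two theorems of Curto and Fialkow on moment matrices. *Proc. Amer. Math. Soc.* 133, 2005.

[MR20] R. A. E. Mendes and M. Radeschi. Laplacian algebras, manifold submetries and the inverse invariant theory problem. *Geom. Funct. Anal.* 30, 2020. arXiv:1908.05796.

[PP15] F. Permenter and P. A. Parrilo. Finding sparse, equivalent SDPs using minimal coordinate projections. *IEEE Conference on Decision and Control*, 2015.

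[Rez78] B. Reznick. Extremal PSD forms with few terms. *Duke Math. J.* 45, 1978.

[RTAL13] C. Riener, T. Theobald, L. J. Andrén and J. B. Lasserre. Exploiting symmetries in SDP-relaxations for polynomial optimization. *Math. Oper. Res.* 38, 2013.

[Ser77] J.-P. Serre. *Linear Representations of Finite Groups*. Springer, 1977.

[WML21] J. Wang, V. Magron and J. B. Lasserre. TSSOS: A moment-SOS hierarchy that exploits term sparsity. *SIAM J. Optim.* 31, 2021.

## A Bounded Operators over the Invariant Ring

*Proof of Lemma 2.6.* Every rational function has an $H$-invariant denominator, so $P$ extends to an $\mathbb R(x)^H$-linear endomorphism of $\mathbb R(x)$. By Galois theory, the elements of $H$ form an $\mathbb R(x)$-basis of these endomorphisms. Write $P=\sum_{\tau\in H}c_\tau\tau$ with $c_\tau\in\mathbb R(x)$, and extend scalars to $\mathbb C$.

Let $Z\in\mathbb C^n$ have trivial stabilizer. Choose polynomials $p_\sigma$ such that $(\tau p_\sigma)(Z)$ is $1$ for $\tau=\sigma$ and $0$ otherwise. Cramer's rule for the system

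$$Pp_\sigma=\sum_\tau c_\tau\cdot\tau p_\sigma\qquad(\sigma\in H)$$

shows that $c_\tau$ is regular at $Z$, with value $(Pp_\tau)(Z)$. If $Z$ is real, the $p_\sigma$ can be chosen real, and the hypothesis gives $|c_\tau(Z)|\le C$.

The denominator of $c_\tau$, in lowest terms, thus vanishes only on the fixed spaces of nonidentity elements of $H$. If it is nonconstant, it vanishes on a fixed hyperplane, which is defined over $\mathbb R$. Then $c_\tau$ is unbounded near a general real point of that hyperplane, contradicting the bound above.

Hence $c_\tau$ is a polynomial. It is bounded on a dense subset of $\mathbb R^n$, so it is constant. ∎
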